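\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\emph{#1}:}
\newcommand{\rem}[1]{\par\medskip\textbf{Remark #1}:}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The Worst-Case Error of Maximum Correntropy\\ Estimation Under Large Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators based on the \emph{maximum correntropy criterion} (MCC) can stay near the true parameter when some inputs and outputs are arbitrarily corrupted. Upper bounds on their error are available for scalar and multivariable linear \emph{errors-in-variables} (EIV) models, but they do not say how large the error can actually be. We derive a bound that is strictly smaller than these bounds and prove a matching converse: in dimension $p$, the bound for $K$ outliers is reached or exceeded, in the supremum over data, with $K+p$ outliers. This determines the limiting worst-case error and the breakdown threshold whenever $p$ is small relative to the sample size, for Gaussian, Laplacian and generalized Gaussian kernels. We also show that a data-driven bandwidth attains the best of these bounds without knowledge of the noise level, and that inputs of limited dynamic range allow much narrower Gaussian kernels. Two worked examples compare the old and new bounds.
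\end{abstract}

\section{Introduction}
A least squares fit can be ruined by one bad sample, and many bounded or slowly growing losses have been proposed to prevent this \cite{RL}. A popular choice in signal processing is \emph{correntropy} \cite{Liu,GMCC}, which scores each error by a rapidly decaying kernel. The \emph{maximum correntropy criterion} (MCC) selects the model with the highest total score. Each sample can change that score only by a bounded amount, whatever its magnitude.

Chen, Xing, Zhao, Xu and Pr\'incipe \cite{Chen} turned this observation into an error bound for a scalar \emph{errors-in-variables} (EIV) model in which most samples have bounded noise and the others are arbitrary. They left open the multivariable case and the choice of the kernel bandwidth. Bako \cite{Bako} obtained a multivariable bound for a family of kernels, under a richness condition on the inputs. Li \emph{et al.} \cite{Li} gave a bound of the same form as that of \cite{Chen} for multi-kernel correntropy and studied its dependence on the bandwidth. All three works compare the score of the estimate with that of the true parameter, and none establishes a matching lower bound. In robust statistics, exact breakdown points and maximum bias curves are known for bounded losses \cite{Huber,MYZ,BMT}. Those results fix the uncontaminated sample or distribution, whereas here the inputs and the bounded noise are also chosen in the least favorable way.

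In this paper we determine the worst-case error in every dimension $p$, up to a shift of $p$ in the number of outliers. For the upper bound we compare the estimate with the points of the segment joining it to the true parameter. For the lower bound we use inputs on widely separated scales, so that few of them can be fitted at once. The upper bound strictly improves those of \cite{Chen} and \cite{Bako} for the kernels considered, and in the multivariable case it allows more outliers. It also leads to a rule for choosing the bandwidth.

Section II sets up the model. Section III contains the theorems and their proofs, Section IV evaluates them in two examples, and Section V concludes.

\section{MCC BASED PARAMETER ESTIMATION FOR MULTIVARIABLE EIV MODEL}
Let $w_0\in\R^p$ be unknown. We observe $N$ pairs $(\tx_i,d_i)$ with
\begin{equation}
\tx_i=x_i+u_i,\qquad d_i=w_0^Tx_i+v_i,
\end{equation}
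where $x_i\in\R^p$ is the true input and $u_i\in\R^p$, $v_i\in\R$ are the input and output noises. As in the theorem of \cite{Chen}, all these quantities are treated as deterministic. The error of a candidate $w=w_0+h$ on sample $i$ is
\begin{equation}
e_i=d_i-w^T\tx_i=\eta_i-h^T\tx_i,\qquad \eta_i=v_i-w_0^Tu_i .
\end{equation}
We use the generalized Gaussian kernel \cite{GMCC}
\begin{equation}
g(z)=\exp\left(-\frac{|z|^\alpha}{\alpha\sigma^\alpha}\right),\qquad \alpha\ge1,\quad \sigma>0 .
\end{equation}
The Gaussian kernel of \cite{Chen} is $\alpha=2$, and the Laplacian kernel is $\alpha=1$. An \emph{MCC solution} is any $w_{MCC}=w_0+h$ for which $h$ globally maximizes
\begin{equation}
S(h)=\sum_{i=1}^N g(\eta_i-h^T\tx_i).
\end{equation}
We write $S^*$ for the maximum, which depends only on the observed data.

The maximum is always attained. Indeed, along a suitable maximizing sequence each $e_i$ either converges or tends to infinity in absolute value. The vector of convergent errors ranges over an affine subspace, which is closed, so its limit is realized by some $h$. The other terms tend to zero along the sequence, so this $h$ is a maximizer.

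\section{MAIN RESULTS}
Fix $\eps_u,\eps_v\ge0$ and let $I=\{i:\|u_i\|\le\eps_u,\ |v_i|\le\eps_v\}$, where $\|\cdot\|$ is the Euclidean norm. We call the samples in $I$ inliers and the others outliers. Put
\begin{equation}
\eps=\eps_v+\|w_0\|\eps_u,\qquad G=g(\eps),\qquad F(h)=\sum_{i\in I}g(\eta_i-h^T\tx_i).
\end{equation}
Then $|\eta_i|\le\eps$ for $i\in I$. We suppose that $\eps>0$ and make two assumptions.

\head{Assumption 1} There are $M=|I|$ inliers and $K=N-M\ge1$ outliers.

\head{Assumption 2} There are $c>0$ and an integer $0\le W<M$ such that, for every unit vector $\theta$, at most $W$ inliers satisfy $|\theta^T\tx_i|<c$.

\rem{1} For $p=1$ and $W=0$, Assumption 2 is the condition $|\tx_i|\ge c$ of \cite{Chen}. In general $W\ge p-1$, since any $p-1$ vectors are orthogonal to some unit vector. Counting the informative inputs in each direction follows \cite{Bako}, but we count only inliers. Our upper bounds use the noise only through $|\eta_i|\le\eps$ on $I$. Hence $I$ may be replaced by any set with this property, and the case $\eps=0$ follows by letting $\eps\downarrow0$.

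\medskip
The bound is defined through an optimization over two scalars. Fix a level $\Phi>W$. For $s\ge\eps$, $\eps/s\le t\le1$ and $0\le y\le\eps$, let
\begin{align}
\lambda=\lambda(s,t)&=\frac{g(s-\eps)}{g(ts-\eps)}\in(0,1],\\
H(s,t,y)&=\Phi-Wg(\eps-y)-\lambda\,\big[\Phi-Wg(\eps-ty)\big],\label{H}\\
V(s)&=\min_{0\le y\le\eps}\ \max_{\eps/s\le t\le1}H(s,t,y).\label{V}
\end{align}
We shall see that, for $\Phi=MG$, $V(s)$ is essentially the number of outliers needed to cause an error of size $s/c$.

\head{Lemma 1} The function $V$ is continuous, nonnegative and nondecreasing, and it is strictly increasing wherever it is positive. Moreover,
\begin{equation}\label{Vb}
\Phi-W-(\Phi-WG)\,g(s-\eps)\le V(s)\le(\Phi-W)\big(1-g(s-\eps)\big).
\end{equation}

\head{Proof} Continuity holds because $H$ is continuous and the intervals in (\ref{V}) are compact and vary continuously with $s$. Since $H=0$ at $t=1$, we have $V\ge0$. For $t<1$ and $ts>\eps$,
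\[
\frac{\partial}{\partial s}\log\lambda=-\sigma^{-\alpha}\big[(s-\eps)^{\alpha-1}-t(ts-\eps)^{\alpha-1}\big]<0 .
\]
The bracket in (\ref{H}) is positive, so $H$ is strictly increasing in $s$ for $t<1$. The range of $t$ also grows with $s$. Thus, for $s'>s$ and every $y$,
\[
\max_tH(s',t,y)\ge\max_tH(s,t,y),
\]
with strict inequality if the right side is positive. Choosing $y$ optimal for $s'$ gives both monotonicity claims.

For the first inequality in (\ref{Vb}), take $t=\eps/s$ and use $g(\eps-y)\le1$ and $g(\eps-ty)\ge G$. For the second, take $y=\eps$ and use $\lambda\ge g(s-\eps)$ and $g(\eps-ty)\le1$.\done

By Lemma 1, $V(\eps)=0$ and $V(s)\to\Phi-W$ as $s\to\infty$. For each real $k\in(0,\Phi-W)$ there is therefore exactly one number $\xi(k,\Phi)>\eps/c$ with
\begin{equation}\label{xi}
V\big(c\,\xi(k,\Phi)\big)=k .
\end{equation}
The next lemma shows that the $W$ uninformative inliers do the most harm when they are all alike.

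\head{Lemma 2} Let $(\eta_i,a_i)$, $1\le i\le W$, be real pairs with $|\eta_i|\le\eps$. There is a single $y\in[0,\eps]$ such that, for all $t,\lambda\in(0,1]$,
\begin{equation}\label{merge}
\sum_{i=1}^W\big[g(\eta_i-a_i)-\lambda g(\eta_i-ta_i)\big]\le W B(y),\qquad B(y):=g(\eps-y)-\lambda g(\eps-ty).
\end{equation}

\head{Proof} We may assume $W\ge1$. We first bound the $i$th term by $B(y_i)$, with $y_i\in[0,\eps]$ independent of $t$ and $\lambda$. Let $b_i=|\eta_i-a_i|$, so that
\[
|\eta_i-ta_i|=|(1-t)\eta_i+t(\eta_i-a_i)|\le(1-t)\eps+tb_i .
\]
If $b_i\le\eps$, take $y_i=\eps-b_i$; the right side is then $\eps-ty_i$, and the bound follows. If $b_i>\eps$, the right side is at most $b_i$. The term is then at most $(1-\lambda)g(b_i)\le(1-\lambda)G=B(0)$, and we take $y_i=0$.

On $(0,\eps)$ define
\[
q(y)=-y\,g'(\eps-y)=\sigma^{-\alpha}\,y\,(\eps-y)^{\alpha-1}g(\eps-y).
\]
This function is positive and log-concave, and it tends to $0$ as $y\to0$. So there is $y_0\in(0,\eps]$ such that $q$ is nondecreasing on $(0,y_0)$ and nonincreasing on $(y_0,\eps)$. On $(0,y_0)$ we have $yB'(y)=q(y)-\lambda q(ty)\ge0$. We may thus replace every $y_i$ by $\max\{y_i,y_0\}$. If $y_0=\eps$, this proves the lemma.

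Suppose $y_0<\eps$, and let $\chi(y)=yq'(y)/q(y)$. Then $\chi\ge0$ on $(0,y_0]$. By log-concavity, $\chi$ is nonpositive and nonincreasing on $[y_0,\eps)$. Hence, for $y_0<y<\eps$,
\[
y\,\frac{d}{dy}\log\frac{q(ty)}{q(y)}=\chi(ty)-\chi(y)\ge0 .
\]
Regard $g(\eps-ty)$ as a function of the variable $g(\eps-y)$, which increases strictly with $y$. Its derivative is $q(ty)/q(y)$, so it is convex over the range $y_0\le y\le\eps$. Define $y\in[y_0,\eps]$ by $Wg(\eps-y)=\sum_ig(\eps-y_i)$. This $y$ does not depend on $t$ or $\lambda$. Jensen's inequality gives $Wg(\eps-ty)\le\sum_ig(\eps-ty_i)$, and therefore $\sum_iB(y_i)\le WB(y)$.\done

We can now state the upper bound.

\head{Theorem 1} Under Assumptions 1 and 2, if $K+W<\Phi\le S^*$, then every MCC solution satisfies
\begin{equation}
\|w_{MCC}-w_0\|\le\xi(K,\Phi).
\end{equation}
In particular, one may take $\Phi=MG$ whenever $K+W<M$ and
\begin{equation}\label{thr}
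\sigma>\eps\left(\alpha\log\frac{M}{K+W}\right)^{-1/\alpha}.
\end{equation}

\head{Proof} Let $h=w_{MCC}-w_0$, $s=c\|h\|$ and $a_i=h^T\tx_i$. We may assume $s>\eps$. By Assumption 2 there is a set $D\subset I$ of exactly $W$ indices such that $|a_i|\ge s$ on $I\setminus D$. Let $y$ be given by Lemma 2 for the pairs $(\eta_i,a_i)$, $i\in D$. Fix any $t\in[\eps/s,1]$ and put $\lambda=\lambda(s,t)$.

Consider $i\in I\setminus D$. As $g$ is even, we may change the signs of both $\eta_i$ and $a_i$ so that $a_i\ge s$. The interval $[ta_i-\eta_i,\,a_i-\eta_i]$ starts no earlier than, and is no shorter than, the interval $[ts-\eps,\,s-\eps]\subset[0,\infty)$. The function $-\log g$ is convex and increasing on $[0,\infty)$, so its increment over the first interval is at least its increment over the second. This means that
\begin{equation}\label{strong}
g(\eta_i-a_i)\le\lambda\,g(\eta_i-ta_i),\qquad i\in I\setminus D .
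\end{equation}
It follows that
\begin{equation}
S^*=S(h)\overset{(a)}{\le}F(h)+K\overset{(b)}{\le}\lambda F(th)+WB(y)+K\overset{(c)}{\le}\lambda S^*+WB(y)+K,
\end{equation}
where (a) uses $g\le1$, (b) uses (\ref{strong}) and (\ref{merge}), and (c) uses $F\le S\le S^*$. Consequently
\[
K\ge(1-\lambda)S^*-WB(y)\ge(1-\lambda)\Phi-WB(y)=H(s,t,y).
\]
This holds for every $t$ with the same $y$, so $V(s)\le K$. Lemma 1 now gives $s\le c\,\xi(K,\Phi)$. Finally, $S^*\ge F(0)\ge MG$, and (\ref{thr}) is equivalent to $MG>K+W$.\done

Substituting (\ref{xi}) into (\ref{Vb}) gives closed forms.

\head{Corollary 1} For $0<k<\Phi-W$,
\begin{equation}\label{closed}
\eps+\sigma\left(\alpha\log\frac{\Phi-W}{\Phi-W-k}\right)^{1/\alpha}\le c\,\xi(k,\Phi)\le\eps+\sigma\left(\alpha\log\frac{\Phi-WG}{\Phi-W-k}\right)^{1/\alpha}.
\end{equation}
The two sides agree when $W=0$. In particular, under the hypotheses of \cite[Theorem 1]{Chen},
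\begin{equation}\label{scalar}
|w_{MCC}-w_0|\le\frac1c\left(\eps+\sqrt{-2\sigma^2\log\left(1-\frac{N-M}{M}\exp\frac{\eps^2}{2\sigma^2}\right)}\right).
\end{equation}

\rem{2} The bound of \cite{Chen} is $(\eps+A)/c$, where $A=\sqrt{-2\sigma^2\log(G-K/M)}$. The right side of (\ref{scalar}) equals $(\eps+\sqrt{A^2-\eps^2})/c$, which is strictly smaller. As $K/M\to0$, the former tends to $2\eps/c$ and the latter to $\eps/c$.

In \cite[Theorem 8]{Bako} it is assumed that, for every unit $\theta$, at least a fraction $\rho$ of all inputs satisfy $|\theta^T\tx_i|\ge a\|\tx_i\|$. This gives the count in Assumption 2 with $W=N(1-\rho)$ and $c=a\min_i\|\tx_i\|$. For our kernels, and in our notation, that theorem requires $G(MG-K)>W$ and yields
\begin{equation}\label{bako}
\big(c\|w_{MCC}-w_0\|\big)^\alpha\le2^{\alpha-1}\alpha\sigma^\alpha\log\frac{M-W}{G(MG-K)-W}.
\end{equation}
Theorem 1 requires only $MG-K>W$. Also, (\ref{closed}) and the convexity of $z^\alpha$ give
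\[
\big(c\,\xi(K,MG)\big)^\alpha\le2^{\alpha-1}\alpha\sigma^\alpha\log\frac{M-W}{MG-K-W},
\]
which is strictly below the right side of (\ref{bako}).

\medskip
We turn to the converse. Fix $p$, $w_0$, $\eps_u$, $\eps_v$, $c$, $\alpha$, $\sigma$ and integers $p-1\le W<M$. The \emph{worst-case error} $E(K)$ is the supremum of $\|w_{MCC}-w_0\|$ over all data with $M$ inliers and $K$ outliers that satisfy Assumption 2, and over all their MCC solutions.

\head{Theorem 2} The worst-case error has the following properties.
\begin{itemize}
\item[(i)] If $K<MG-W$, then $E(K)\le\xi(K,MG)$.
\item[(ii)] If $p<K<MG-W+p$, then $E(K)\ge\xi(K-p,MG)$.
\item[(iii)] If $K\ge\max\{MG-W,0\}+p$, then $E(K)=\infty$.
\end{itemize}
Parts (ii) and (iii) hold however ties between maximizers are broken.

\head{Proof} Part (i) is Theorem 1. For the other parts let $Q=\max\{MG,W\}$. We shall build data whose score is below $Q+p$ near $w_0$ and at least $Q+p$ at a distant point.

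\emph{Step 1: parameters.} We choose $s>\eps$, $y\in[0,\eps]$ and an integer $0\le n\le M-W$ such that the function $P(t)=n\,g(\eps-ts)+Wg(\eps-ty)$ satisfies
\begin{equation}\label{P}
\max_{0\le t\le1}P(t)<Q+1,\qquad P(1)+K\ge Q+p .
\end{equation}
In case (iii), take $n=0$, $y=\eps$ and any $s>\eps$. Then $P(t)\le P(1)=W$, and (\ref{P}) holds.

In case (ii) we have $Q=MG$. Take $\Phi=MG$ and $s=c\,\xi(K-p,MG)$, let $y$ attain the minimum in (\ref{V}), and put
\[
n_*=\min_{\eps/s\le t\le1}\frac{MG-Wg(\eps-ty)}{g(ts-\eps)},\qquad n=\lceil n_*\rceil .
\]
Clearly $n_*>0$. The choice $t=\eps/s$ shows that $n_*\le(M-W)G$, so $n\le M-W$. By definition,
\[
n_*g(\eps-ts)+Wg(\eps-ty)\le MG
\]
for $\eps/s\le t\le1$. This extends to $0\le t\le\eps/s$, where both terms are nondecreasing in $t$. Since $n-n_*<1$, the first inequality in (\ref{P}) follows. The second follows from
\[
K-p=V(s)=MG-Wg(\eps-y)-n_*g(s-\eps)\ge MG-P(1).
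\]

\emph{Step 2: first coordinates of the inliers.} Fix $c'>c$ and put $L=s/c'$. For $1\le i\le M$, let $v_i=\eps_v$ and $u_i=-\eps_uw_0/\|w_0\|$, with $u_i=0$ if $w_0=0$. These samples are inliers with $\eta_i=\eps$. Their observed inputs may be prescribed freely by setting $x_i=\tx_i-u_i$. For a large $R>\max\{c',1\}$, let their first coordinates $z_1,\dots,z_M$ be, in this order,
\[
\underbrace{c',\dots,c'}_{n},\qquad R,\,R^2,\dots,R^{M-W-n},\qquad\underbrace{y/L,\dots,y/L}_{W}.
\]
Let $F_1(\tau)=\sum_{i=1}^Mg(\eps-z_i\tau)$. Then
\[
F_1(tL)=P(t)+\sum_{j=1}^{M-W-n}g(\eps-LR^jt).
\]
We bound this on three ranges of $t$. Each $o(1)$ is uniform in $t$ as $R\to\infty$.
\begin{itemize}
\item If $t\le0$, each sample contributes at most $G$, so $F_1(tL)\le MG$.
\item If $R^{-1/2}\le t\le1$, then $R^jt\ge R^{1/2}$ for all $j$, so $F_1(tL)=P(t)+o(1)$.
\item If $0<t<R^{-1/2}$, then $P(t)=(n+W)G+o(1)$. At most one of the numbers $R^jt$ lies in $(R^{-1/2},R^{1/2})$, and every other $j$ contributes at most $G+o(1)$. So $F_1(tL)\le MG+1-G+o(1)$.
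\end{itemize}
By (\ref{P}), we can fix $R$ so large that
\begin{equation}\label{F1}
\max_{|\tau|\le L}F_1(\tau)<Q+1,\qquad F_1(L)+K\ge Q+p .
\end{equation}

\emph{Step 3: remaining coordinates.} Write $h=(\tau,\zeta)$ with $\zeta\in\R^{p-1}$. We complete the inputs so that Assumption 2 holds, $F(L,0)=F_1(L)$, and
\begin{equation}\label{Fp}
\sup_{|\tau|\le L,\ \zeta}F(\tau,\zeta)<Q+p .
\end{equation}
For $p=1$ it suffices to take $\tx_i=z_i$. For $p\ge2$ and a large $T>1$, take
\[
\tx_i=(z_i,\,T^i\beta_i),\qquad\beta_i=(1,i,\dots,i^{p-2})\in\R^{p-1}.
\]
Any $p-1$ of the $\beta_i$ form a basis, by the Vandermonde determinant. This gives a constant $C=C(M,p)$ with the following property.

\begin{itemize}
\item[$(*)$] Suppose $J\subset\{1,\dots,M\}$ and $|T^i\langle\beta_i,\zeta\rangle|\le b$ for all $i\in J$. If $j\in J$ is not among the $p-1$ largest elements of $J$, then $\|\zeta\|\le Cb/T$ and $|T^j\langle\beta_j,\zeta\rangle|\le Cb/T$.
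\end{itemize}
Indeed, the $p-1$ largest elements $i$ satisfy $|\langle\beta_i,\zeta\rangle|\le bT^{-j-1}$, so $\|\zeta\|$ is at most a constant times $bT^{-j-1}$.

To check Assumption 2, let $\theta=(\theta_1,\zeta)$ be a unit vector, and suppose that $J=\{i\le M:|\theta^T\tx_i|<c\}$ has at least $W+1\ge p$ elements. Its smallest element $j$ is at most $M-W$, so $z_j\ge c'$. Property $(*)$ applies to this $j$ with $b=c+\max_iz_i$, and gives
\[
|\theta^T\tx_j|\ge c'\sqrt{1-(Cb/T)^2}-Cb/T .
\]
The right side does not depend on $\theta$ and exceeds $c$ for large $T$. This contradicts $j\in J$.

To check (\ref{Fp}), let $|\tau|\le L$ and $J=\{i\le M:|T^i\langle\beta_i,\zeta\rangle|\le\sqrt T\}$. As $T\to\infty$, each inlier outside $J$ contributes $o(1)$ to $F(\tau,\zeta)$. The $p-1$ largest elements of $J$, or all of them if there are fewer, contribute at most $1$ each. By $(*)$ and the uniform continuity of $g$, every other $j\in J$ contributes $g(\eps-z_j\tau)+o(1)$. Thus
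\[
F(\tau,\zeta)\le F_1(\tau)+p-1+o(1)
\]
uniformly in $|\tau|\le L$ and $\zeta$. By (\ref{F1}), a sufficiently large $T$ gives (\ref{Fp}).

\emph{Step 4: outliers.} Add $K$ samples with $x_i=(U,0,\dots,0)$, $u_i=0$ and $v_i=UL$, where $UL>\eps_v$. They lie outside $I$, and
\[
S(\tau,\zeta)=F(\tau,\zeta)+Kg\big(U(L-\tau)\big).
\]
Fix $0<L'<L$. As $U\to\infty$, the last term tends to zero uniformly on $|\tau|\le L'$. For large $U$, (\ref{Fp}) and (\ref{F1}) therefore give
\[
\sup_{|\tau|\le L',\ \zeta}S(\tau,\zeta)<Q+p\le S(L,0).
\]
Every MCC solution then has $\|w_{MCC}-w_0\|>L'$. Letting $L'\uparrow L$ and $c'\downarrow c$ shows that $E(K)\ge s/c$. This proves (ii), and it proves (iii) because $s$ was arbitrary in that case.\done

For large samples the shift by $p$ disappears.

\head{Corollary 2} Keep $\eps,c,\alpha,\sigma$ fixed, and let $M\to\infty$ with $K/M\to r>0$, $W/M\to\omega$ and $p/M\to0$. If $r+\omega>G$, then eventually $E(K)=\infty$. If $r+\omega<G$, then $E(K)\to s/c$, where $s$ solves $V(s)=r$ with $(\Phi,W)$ replaced by $(G,\omega)$. For $\omega=0$ this limit is
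\begin{equation}\label{lim}
\frac1c\left(\eps+\sigma\Big(\alpha\log\frac{G}{G-r}\Big)^{1/\alpha}\right).
\end{equation}
For $0<r<1$, the minimum of (\ref{lim}) over $\sigma$ is $(1+m^{1/\alpha})\eps/c$. It is attained only at
\begin{equation}\label{opt}
\sigma=\eps\left(\frac{m}{\alpha\log(1+m)}\right)^{1/\alpha},\qquad\text{where $m>0$ is the unique root of }\ \frac{m}{(1+m)^{1+1/m}}=r .
\end{equation}

\head{Proof} The first claim follows from Theorem 2(iii). The function $H$ is linear in $(\Phi,W)$ with coefficients bounded by $1$. So, with $\Phi=MG$, $V/M$ converges uniformly to the function $V$ of the pair $(G,\omega)$. Lemma 1 does not use that $W$ is an integer, so this limit is strictly increasing where positive. Hence $\xi(K,MG)$ and $\xi(K-p,MG)$ both tend to $s/c$, and Theorem 2 applies. Formula (\ref{lim}) follows from (\ref{closed}).

Put $b=-\log G\in(0,\log(1/r))$ and $\varphi(b)=-\log(1-r\mathrm e^b)$. Then (\ref{lim}) equals $\big(1+(\varphi(b)/b)^{1/\alpha}\big)\eps/c$. Since $\varphi''>0$, the function $b\varphi'(b)-\varphi(b)$ increases strictly, and it runs from $\log(1-r)<0$ to $+\infty$. So $\varphi(b)/b$ has a unique minimizer, characterized by $\varphi(b)/b=\varphi'(b)$. Writing $m=\varphi'(b)$, we have $r\mathrm e^b=m/(1+m)$ and $\varphi(b)=\log(1+m)$. The condition becomes $b=\log(1+m)/m$, which is equivalent to (\ref{opt}).\done

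\rem{3} For $\alpha=2$, the identity in Remark 2 shows that (\ref{opt}) also minimizes the bound of \cite{Chen}. That this older bound has an interior minimizer was observed in \cite{Li}. Corollary 2 adds that the same bandwidth minimizes the actual limiting worst-case error. It also shows that a bandwidth near the threshold (\ref{thr}), tentatively suggested in \cite{Chen}, is unsafe in the worst case, because (\ref{lim}) diverges there.

\medskip
The bandwidth (\ref{opt}) involves $\eps$, which depends on the unknown $w_0$. This dependence can be removed by fixing the score instead of the bandwidth, which is the idea of the S-estimators of Rousseeuw and Yohai \cite{RY}. For $(K+W)/M<\gamma<1$, let
\[
\sigma_\gamma=\eps\big(\alpha\log(1/\gamma)\big)^{-1/\alpha}
\]
be the bandwidth at which $G=\gamma$, and let $\xi_\gamma$ be $\xi(K,M\gamma)$ at this bandwidth.

\head{Theorem 3} Under Assumptions 1 and 2, write $S^*(\sigma)$ for the maximal score at bandwidth $\sigma$, and let
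\begin{equation}
\hat\sigma=\inf\{\sigma>0:\ S^*(\sigma)\ge M\gamma\}.
\end{equation}
Let $\hat w$ be an MCC solution at bandwidth $\hat\sigma$ or, if $\hat\sigma=0$, a limit point of MCC solutions as $\sigma\downarrow0$. Such a $\hat w$ exists, and $\|\hat w-w_0\|\le\xi_\gamma$.

\head{Proof} The function $S^*(\sigma)$ is nondecreasing. It is continuous because $g$ depends continuously on $\sigma$ in the supremum norm. Also $S^*(\sigma_\gamma)\ge M\gamma$. So $\hat\sigma\le\sigma_\gamma$, and Theorem 1 applies with $\Phi=M\gamma$ at every positive $\sigma\in[\hat\sigma,\sigma_\gamma]$. It suffices to show that the resulting bound is at most $\xi_\gamma$. The case $\hat\sigma=0$ then follows by compactness.

Let $g$ be the kernel at $\sigma_\gamma$ and let $s=c\,\xi_\gamma$. For each $y$ there is a $t$ with $H(s,t,y)\ge K>0$. Since $g(\eps-ty)\le g(\eps-y)$, this forces $\lambda<1$, and we can define $\nu\ge1$ by $\lambda^\nu=\lambda g(\eps-ty)/g(\eps-y)$. Passing to bandwidth $\sigma$ replaces $g$ by $g^k$, where $k=(\sigma_\gamma/\sigma)^\alpha\ge1$. It thus replaces $H(s,t,y)$ by
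\[
(1-\lambda^k)\left[\Phi-Wg(\eps-y)^k\,\frac{1-\lambda^{k\nu}}{1-\lambda^k}\right].
\]
By convexity, $(1-z^\nu)/(1-z)$ is nondecreasing on $(0,1)$. Both factors above are therefore nondecreasing in $k$, and both are positive at $k=1$. So $V(s)\ge K$ also at bandwidth $\sigma$. By Lemma 1, the root of $V=K$ at that bandwidth is at most $s$.\done

\rem{4} At bandwidth $\sigma_\gamma$ the kernel is $g(z)=\gamma^{|z/\eps|^\alpha}$, so $c\,\xi_\gamma/\eps$ depends only on $\gamma,\alpha,M,K,W$. It is continuous in $\gamma$ and, by (\ref{closed}), diverges at both ends of the range of $\gamma$. A best $\gamma$ can therefore be computed from $\alpha$ and these counts alone. For $W=0$ it is $(1+m)^{-1/m}$, with $r=K/M$ in (\ref{opt}). By Theorem 2, every fixed bandwidth has $E(K+p)\ge\min_\gamma\xi_\gamma$, even one chosen with knowledge of $\eps$ and $c$. Up to the shift by $p$, the rule of Theorem 3 is thus as good in the worst case as the best fixed bandwidth.

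\medskip
The inliers in the proof of Theorem 2 have very different magnitudes. If this is excluded, the threshold (\ref{thr}) can be lowered substantially.

\head{Theorem 4} Let $\alpha=2$, $\sigma\le\eps$ and $\kappa>1$. In addition to Assumptions 1 and 2, suppose that $b\le\|\tx_i\|\le\kappa b$ for some $b>0$ and all $i\in I$. Put
\begin{equation}
\Phi_\kappa=M\max\left\{G,\ \frac{\sigma}{3\eps\lceil\log\kappa\rceil}\right\}.
\end{equation}
If $K+W<\Phi_\kappa$, then $\|w_{MCC}-w_0\|\le\xi(K,\Phi_\kappa)$. Conversely, if $p=1$, $W=0$, $\log\kappa\ge1$ and $K>49\Phi_\kappa+1$, then the error is unbounded over such data.

\head{Proof} For the first claim we show that $S^*\ge\Phi_\kappa$ and apply Theorem 1. We already know that $S^*\ge MG$. Some interval $[b',\mathrm eb']$ contains the input norms of at least $M/\lceil\log\kappa\rceil$ inliers. Let $h$ have independent centered Gaussian coordinates of variance $(\eps^2-\sigma^2)/b'^2$. For each of these inliers,
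\[
\tau_i^2:=\sigma^2+(\eps^2-\sigma^2)\|\tx_i\|^2/b'^2\in[\eps^2,\mathrm e^2\eps^2].
\]
A Gaussian integral gives
\[
\mathbf E\,g(\eta_i-h^T\tx_i)=\frac{\sigma}{\tau_i}\exp\left(-\frac{\eta_i^2}{2\tau_i^2}\right)\overset{(d)}{\ge}\frac\sigma\eps\exp\left(-1-\frac1{2\mathrm e^2}\right)>\frac{\sigma}{3\eps},
\]
where (d) holds because $|\eta_i|\le\eps$ and $\tau^{-1}\exp(-\eps^2/(2\tau^2))$ decreases for $\tau\ge\eps$. The claim follows from $S^*\ge\mathbf E\,F(h)$.

For the converse take $\tx_i=c\,\kappa^{i/M}$ and $\eta_i=\eps$ for $1\le i\le M$. If $h\le0$, then $F(h)\le MG$. If $h>0$, then
\[
F(h)\le MG+\sum_{i=1}^Mf\big(\log(h\tx_i)\big),\qquad f(z)=\max\{g(\eps-\mathrm e^z)-G,\,0\}.
\]
The function $f$ is unimodal and at most $1$, and it is sampled on a grid of spacing $\Delta=(\log\kappa)/M$. So the sum is at most $1+\Delta^{-1}\int f$, where
\[
\int f=\int_0^{2\eps}\frac{g(\eps-y)-G}{y}\,dy .
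\]
The range $y\ge\eps/2$ contributes at most $2\sqrt{2\pi}\,\sigma/\eps$. Since $z^3\mathrm e^{-z^2/2}<1.2$ for all $z>0$, we have $|g'(z)|\le1.2\,\sigma/z^2$. By the mean value theorem, the integrand is at most $4.8\,\sigma/\eps^2$ for $y<\eps/2$. Hence $\int f\le8\sigma/\eps$. Using $\lceil\log\kappa\rceil\le2\log\kappa$, we obtain
\[
\sup_hF(h)\le MG+1+\frac{8M\sigma}{\eps\log\kappa}\le49\Phi_\kappa+1<K .
\]
Now add the outliers of Step 4 in the proof of Theorem 2, with arbitrary $0<L'<L$. For large $U$ we have $S(h)<K\le S(L)$ whenever $|h|\le L'$, so the error exceeds $L'$.\done

\rem{5} For narrow kernels and fixed $\kappa$, Theorem 4 raises the admissible ratio $(K+W)/M$ from $\exp(-\eps^2/(2\sigma^2))$ to a constant multiple of $\sigma/\eps$, in every dimension.

\rem{6} Two ingredients of our lower bounds are classical. The link between breakdown and the maximal score of the uncontaminated sample goes back to Huber's analysis of location estimators \cite{Huber}. Concentrating the outliers at one point of high leverage, as in Step 4, is the standard device of maximum bias theory \cite{MYZ,BMT}. The additional work here is to find the least favorable inliers and to prove that no others are worse.

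\section{ILLUSTRATIVE EXAMPLES}
The numbers below are evaluations of the formulas of Section III with $\alpha=2$.

\subsection{EXAMPLE 1}
Take the scalar model with $W=0$, $M=800$ and $K=200$. Then $r=1/4$, so $m=1$ in (\ref{opt}), $\sigma\approx0.849\,\eps$ and $G=1/2$. At this bandwidth the bound of \cite{Chen} takes its least value, $(1+\sqrt2)\eps/c\approx2.414\,\eps/c$, and (\ref{bako}) gives $\sqrt6\,\eps/c\approx2.449\,\eps/c$. Theorem 2 gives
\[
1.996\,\eps/c\le E(200)\le2\,\eps/c .
\]
By Theorem 3, the guarantee $2\eps/c$ is also obtained without knowing $\eps$, by using the smallest bandwidth at which the maximal score reaches $400$.

Next let $K/M=0.01$, and suppose that the inlier inputs satisfy $c\le|\tx_i|\le2c$. The theorem of \cite{Chen} needs $\sigma>0.329\,\eps$, and its bound always exceeds $2\eps/c$. Theorem 4 applies for $0.03\,\eps<\sigma\le\eps$. At $\sigma=0.06\,\eps$ we have $\Phi_\kappa=2K$, and the error is at most $1.071\,\eps/c$.

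\subsection{EXAMPLE 2}
Take $p=9$, $M=1600$, $W=250$ and the bandwidth for which $G=1/2$. The condition of \cite{Bako} holds only for $K<300$. By Theorem 2, the worst-case error is finite for $K<550$ and infinite for $K\ge559$. For $K=400$, where (\ref{bako}) does not apply, Theorem 2 and the closed forms (\ref{closed}) already give
\[
2.33\,\eps/c\le E(400)\le2.48\,\eps/c .
\]

\section{CONCLUSION}
We have determined the worst-case error of MCC estimation in a $p$-dimensional EIV model with bounded inlier noise and arbitrary outliers, up to a shift of $p$ in the number of outliers. The answer has a closed form in the setting of \cite{Chen} and is given by a two-variable optimization in general. A bandwidth chosen from the data attains the best bound, and a limited input range permits much narrower Gaussian kernels. The results concern global maximizers and do not address how to compute them. It remains open to remove the shift when $p$ is comparable to $M$, and to find the exact constant in Theorem 4.

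\begin{thebibliography}{10}

\bibitem{RL}
P.~J. Rousseeuw and A.~M. Leroy.
\newblock {\em Robust Regression and Outlier Detection}.
\newblock Wiley, 1987.

\bibitem{Liu}
W.~Liu, P.~P. Pokharel, and J.~C. Pr\'incipe.
\newblock Correntropy: properties and applications in non-Gaussian signal processing.
\newblock {\em IEEE Transactions on Signal Processing}, 55(11):5286--5298, 2007.

\bibitem{GMCC}
B.~Chen, L.~Xing, H.~Zhao, N.~Zheng, and J.~C. Pr\'incipe.
\newblock Generalized correntropy for robust adaptive filtering.
\newblock {\em IEEE Transactions on Signal Processing}, 64(13):3376--3387, 2016.

\bibitem{Chen}
B.~Chen, L.~Xing, H.~Zhao, B.~Xu, and J.~C. Pr\'incipe.
\newblock Robustness of maximum correntropy estimation against large outliers.
\newblock arXiv:1703.08065, 2017.

\bibitem{Bako}
L.~Bako.
\newblock Robustness analysis of a maximum correntropy framework for linear regression.
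\newblock arXiv:1703.04829, 2017.

\bibitem{Li}
S.~Li, Y.~Chen, Y.~Lou, D.~Shi, L.~Li, and L.~Shi.
\newblock Multi-kernel correntropy regression: robustness, optimality, and application on magnetometer calibration.
\newblock arXiv:2304.06558, 2023.

\bibitem{Huber}
P.~J. Huber.
\newblock Finite sample breakdown of M- and P-estimators.
\newblock {\em Annals of Statistics}, 12(1):119--126, 1984.

\bibitem{MYZ}
R.~D. Martin, V.~J. Yohai, and R.~H. Zamar.
\newblock Min-max bias robust regression.
\newblock {\em Annals of Statistics}, 17(4):1608--1630, 1989.

\bibitem{BMT}
J.~R. Berrendero, B.~V.~M. Mendes, and D.~E. Tyler.
\newblock On the maximum bias functions of MM-estimates and constrained M-estimates of regression.
\newblock {\em Annals of Statistics}, 35(1):13--40, 2007.

\bibitem{RY}
P.~J. Rousseeuw and V.~J. Yohai.
\newblock Robust regression by means of S-estimators.
\newblock In {\em Robust and Nonlinear Time Series Analysis}, Lecture Notes in Statistics 26, pages 256--272. Springer, 1984.

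\end{thebibliography}

\end{document}
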